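# The Complexity of Optimal Sketch Partitioning for a Single Join

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The memory needed to estimate a join size over data streams can be reduced by splitting the join domain into parts and sketching each part separately. Dobra, Garofalakis, Gehrke and Rastogi, who introduced this technique, conjectured that finding the best split into two parts is NP-hard. They settled for optimizing a surrogate objective.

We determine the complexity of the exact problem for a single join and any fixed number $m\ge2$ of parts. For $N$ domain values with frequencies written in binary, we find an optimal split in time $N^{O(\log N)}$ times a polynomial in the input length. The conjecture is therefore false unless NP has quasi-polynomial algorithms. We also prove a matching lower bound: under the Exponential Time Hypothesis (ETH), the exponent cannot be reduced to $o(\log N)$. Under ETH, the problem is thus neither in P nor NP-hard. Finally, we give a fully polynomial approximation scheme for fixed $m$, and we remove the factor $\sqrt2$ from the known guarantee for well-spread joins.

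## 1. INTRODUCTION

A stream query processor sees each tuple once and can keep only a small summary. For join sizes, the standard summary is the randomized sketch of Alon et al. [1, 2], whose size is governed by the variance of a basic estimator. Dobra et al. [4] showed that statistics on the data can reduce this size. Their method, *sketch partitioning*, divides the join domain into $m$ parts and sketches them independently. With memory allocated optimally, the total space is proportional to the square of the sum of the parts' standard deviations. Choosing the parts is therefore an optimization problem, and we ask how well it can be solved.

**Prior Work.** Dobra et al. conjecture that the problem is NP-hard for one join and $m=2$ [4, Section 4.2.1]. They replace each variance by a product of self-join sizes. Building on Breiman et al. [3], they show that this surrogate is minimized by sorting the values by frequency ratio and cutting the list into intervals. For a *$\gamma$-spread* join, in which no value contributes more than a $1/(1+\gamma)$ fraction of the result, this gives an approximation factor of $\sqrt2/(1-m/\sqrt{1+\gamma})$ when $m<\sqrt{1+\gamma}$.

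Later work has improved the sketches themselves [5], and has proved hardness for a different objective in which many columns share one partition [13]. We know of no work that settles the conjecture.

The problem is a *vector partition problem*: the cost depends on the sums of low-dimensional vectors over the parts. With the dimension and the number of parts fixed, such problems are solvable in polynomial time if the cost is concave [6, 11] or the input is written in unary [10]. Our cost is not concave, and our input is binary. Classical examples of problems with quasi-polynomial complexity include dominating sets in tournaments [9] and the VC dimension [12]. There, the object sought has logarithmic size for an evident reason. Here, the small object has to be uncovered.

**Our Contributions.** All results concern a single join with given frequencies.

- **AN EXACT QUASI-POLYNOMIAL ALGORITHM.** Apart from degenerate cases, an optimal binary partitioning follows a linear rule on all but $O(\log^2N)$ values, and the exceptions can be located. For fixed $m$ and $b$-bit frequencies, this gives an exact algorithm running in time $N^{O(\log N)}\,\mathrm{poly}(b)$ (Section 3).

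- **A MATCHING LOWER BOUND.** We construct joins in which $\Omega(\log^2N)$ exceptions occur and encode an arbitrary number-partitioning instance. Under ETH, time $N^{o(\log N)}\,\mathrm{poly}(b)$ is impossible for every fixed $m\ge2$ (Section 4).

- **BETTER POLYNOMIAL-TIME GUARANTEES.** For fixed $m$ there is a fully polynomial approximation scheme. For $\gamma$-spread joins and any $m<1+\gamma$, intervals of the ratio order achieve the factor $1/(1-m/(1+\gamma))$ (Section 5).

## 2. SKETCHES AND PARTITIONINGS

### 2.1 The Optimization Problem

Value $i\in[N]$ has frequency $f_i$ in the first relation and $g_i$ in the second. These are nonnegative integers of at most $b$ bits. We discard values with $f_i=g_i=0$.

Given four-wise independent random signs $\xi_i$, the estimator for a part $P$ is $X_P=(\sum_{i\in P}f_i\xi_i)(\sum_{i\in P}g_i\xi_i)$. Let $A,B,C,D$ be the sums over $P$ of $f_i^2$, $g_i^2$, $f_ig_i$ and $f_i^2g_i^2$. By [4, Equation (1)],

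$$\mathrm{Var}(X_P)=AB+C^2-2D=\sum_{i<j\text{ in }P}(f_ig_j+f_jg_i)^2 .$$

The *$m$-ary sketch-partitioning problem* asks for a partitioning $P_1,\dots,P_m$ of $[N]$ that minimizes the *cost* $\sum_k\sqrt{\mathrm{Var}(X_{P_k})}$. Parts may be empty. The decision version asks whether the minimum is at most a given rational.

For fixed $m$, costs can be compared exactly in polynomial time. Indeed, a nonzero signed sum of $2m$ square roots of integers in $[0,Z]$ is an algebraic integer of degree at most $4^m$, whose conjugates have absolute value at most $2m\sqrt Z$. Its own absolute value is therefore at least $(2m\sqrt Z)^{-4^m}$. After clearing denominators, the same argument places the decision version in NP.

**Example 1:** Let $m=2$, and take the frequency pairs $(1,2)$, $(Z,Z)$, $(2,1)$. Isolating the middle value costs $5$. Every cut in the order of the ratios $f_i/g_i$ costs at least $3Z$. So intervals of the ratio order can be arbitrarily far from optimal.

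### 2.2 Masses, Slopes and Savings

The following definitions, and the results of Section 3.1, apply to nonnegative real frequencies.

| Symbol | Description |
|---|---|
| $x_i,\ y_i$ | $f_i+g_i$ and $f_i-g_i$ |
| $y_i/x_i$ | *slope* of $i$, a number in $[-1,1]$ |
| $u_i$ | *weight* of $i$, equal to $x_i^2-y_i^2=4f_ig_i$ |
| $c_{ij}$ | $(x_ix_j-y_iy_j)^2=4(f_ig_j+f_jg_i)^2$ |
| $L(P)$ | *mass* of $P$, equal to $\sum_{i\in P}x_i^2$ |
| $H(P),\ E(P),\ U(P)$ | sums over $P$ of $x_iy_i$, $y_i^2$ and $u_i^2$ |
| $W(P)$ | $8\,\mathrm{Var}(X_P)$ |
| $\Delta(P)$ | *saving* of $P$, equal to $L(P)-\sqrt{W(P)}$ |

**Table 1: Notation.**

We omit the argument $P$ when it is clear. Note that $c_{ii}=u_i^2$ and $c_{ij}\ge u_iu_j$. Summing over ordered pairs gives

$$W=\sum_{i\ne j}c_{ij}=L^2+E^2-2H^2-U. \tag{1}$$

Mass is additive, so minimizing the cost is the same as maximizing the total saving. A singleton $\{i\}$ saves $x_i^2$.

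Put $e(P)=E^2/(2L)$, with quotients taken to be zero for the empty set. Since $W\le L^2+E^2$, every set satisfies

$$\Delta(P)\ge-e(P). \tag{2}$$

Call $P$ *one-sided* if it does not contain both a positive and a negative slope. In that case $|H|\ge E$, so $W\le L^2-H^2$ and

$$\Delta(P)\ge H^2/(2L)\ge e(P). \tag{3}$$

A *rescaling* multiplies every $f_i$ by some $\lambda>0$ and every $g_i$ by $1/\lambda$. It changes masses and slopes, but preserves $u_i$, $c_{ij}$ and $W$, and hence the optimal partitionings. Any one value of positive weight can be given slope zero by a rescaling.

Finally, let $Z_f=\{i:f_i=0\}$ and $Z_g=\{i:g_i=0\}$. A set with at least two values has $W=0$ exactly when it lies inside $Z_f$ or inside $Z_g$.

## 3. COMPUTING OPTIMAL PARTITIONINGS

### 3.1 Binary Sketch Partitioning

We first show that if no partitioning saves much, then the slopes are concentrated near zero, up to a logarithmic loss. A similar loss arises for threshold quantizers in the work of Pensia, Jog and Loh [14]. The integration below and the geometric tails of Section 4 parallel their bound and their tight example.

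**LEMMA 3.1.** *Suppose that no binary partitioning of $S$ has total saving greater than $t$. Then for all $R\subseteq S$ and $0<\alpha\le1$,*

$$E(R)\le\alpha L(R)+8t\ln(1/\alpha).$$

*Proof.* Let $S_+$ be the set of values of positive slope, and let $S_-=S\setminus S_+$. By (3), $e(S_+)+e(S_-)\le t$.

Fix $\tau\in(0,1]$. Let $T$ be the set of values of slope at least $\tau$, and let $J=S_+\setminus T$. The quotient $E/L$ is a weighted mean of squared slopes, so neither it nor $E$ increases when we pass from $S_+$ to $J$. Hence $e(J)\le e(S_+)$. By the Cauchy–Schwarz inequality,

$$e(S\setminus T)\le e(J)+e(S_-)\le t .$$

Now (2) gives $\Delta(S\setminus T)\ge-t$, so $\Delta(T)\le2t$. By (3), $\Delta(T)\ge\tau^2L(T)/2$. Thus $L(T)\le4t/\tau^2$.

The same bound holds for negative slopes. Let $\ell(\tau)$ be the mass of the values in $R$ of absolute slope at least $\tau$. Then $\ell(\tau)\le\min\{L(R),8t/\tau^2\}$ and $E(R)=\int_0^12\tau\,\ell(\tau)\,d\tau$. Splitting the integral at $\sqrt\alpha$ proves the lemma. ∎

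Let

$$h=1+64\ln^2(16N).$$

A value $i\in S$ is *heavy in $S$* if $u_i>0$ and $u_i^2\ge U(S)/h$. A set has at most $h$ heavy values.

A value $i\in P$ *dominates* $P$ if $u_i^2>W(P)$. At most one value dominates $P$, because $W(P)\ge2u_iu_j$ for distinct $i,j\in P$.

When $W(P)>0$, define the *price* of any value $i$ at $P$ by

$$\theta_P(i)=\frac{\sum_{j\in P}c_{ij}-u_i^2/2}{\sqrt{W(P)}} .$$

Prices are invariant under rescaling. For fixed $P$, the price is a linear function of

$$\phi_i=(f_i^2,\ g_i^2,\ f_ig_i,\ f_i^2g_i^2).$$

**THEOREM 3.1.** *Let $\{P_1,P_2\}$ be an optimal binary partitioning of $S\subseteq[N]$, with $W(P_1),W(P_2)>0$. If $i\in P_1$ is not heavy in $S$ and does not dominate $P_1$, then $\theta_{P_1}(i)<\theta_{P_2}(i)$.*

*Proof.* Write $u=u_i$, $s_k=\sqrt{W(P_k)}$ and $\theta_k=\theta_{P_k}(i)$. We assume $u\le s_1$ and $\theta_2\le\theta_1$, and show that $i$ is heavy.

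*Step 1: moving $i$.* By (1),

$$W(P_1\setminus\{i\})=s_1^2-2s_1\theta_1+u^2,\qquad W(P_2\cup\{i\})=s_2^2+2s_2\theta_2+u^2. \tag{4}$$

The first quantity is nonnegative and $u\le s_1$, so $\theta_1\le s_1$. If $\theta_1>u$, the two quantities are strictly less than $(s_1-\theta_1)^2$ and $(s_2+\theta_1)^2$, respectively. Moving $i$ would then lower the cost. Hence

$$\theta_2\le\theta_1\le u .$$

Suppose that $u=0$, say with $g_i=0<f_i$. Then $\theta_1\le0$ forces $g_j=0$ for all $j\in P_1$, contradicting $s_1>0$. So $u>0$.

*Step 2: isolating $i$.* Rescale so that $y_i=0$. Then $x_i^2=u$ and $c_{ij}=ux_j^2$, so

$$\theta_k=u\,\bigl(L(P_k)-u/2\bigr)/s_k .$$

The inequality $\theta_k\le u$ now says that $\Delta(P_k)\le u/2$. By optimality, no binary partitioning of $S$ saves more than $u$.

Let $R=S\setminus\{i\}$. The singleton $\{i\}$ already saves $u$, so $\Delta(R)\le0$. By (1), this implies

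$$U(R)\le E(R)^2 . \tag{5}$$

*Step 3: bounding $E(R)$.* By Cauchy–Schwarz and (5),

$$L(R)=E(R)+\sum_{j\in R}u_j\le E(R)+\sqrt{N\,U(R)}\le2\sqrt N\,E(R).$$

Apply Lemma 3.1 with $t=u$ and $\alpha=1/(4\sqrt N)$. It gives $E(R)\le E(R)/2+8u\ln(4\sqrt N)$, that is, $E(R)\le8u\ln(16N)$. Using (5) again, $U(S)=u^2+U(R)\le hu^2$. ∎

For $m=2$, this suggests the algorithm. We enumerate the linear rules on $\phi_i$, guess the dominating values, and try all placements of the at most $h$ heavy values.

### 3.2 m-ary Sketch Partitioning

In an optimal $m$-ary partitioning, any two parts form an optimal binary partitioning of their union. These unions are not known in advance, so locating the exceptions takes one more step.

**THEOREM 3.2.** *For every fixed $m$, an optimal $m$-ary partitioning can be computed deterministically in time $N^{O(\log N)}\,\mathrm{poly}(b)$.*

*Proof.* Let $\mathcal F$ be the family of sets $\{i:\langle v,\phi_i\rangle<0\}$ with $v\in\mathbb R^4$. An arrangement of $N$ hyperplanes in $\mathbb R^4$ has $O(N^4)$ faces, so $|\mathcal F|=O(N^4)$. We can list $\mathcal F$ in polynomial time by introducing the values one at a time and testing each extension by linear programming.

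Fix an optimal partitioning. If a nonempty part lies inside $Z_f$, move all of $Z_f$ into it, and treat $Z_g$ in the same way. At most two such moves are needed. They do not increase the cost, since $W$ is monotone under inclusion. Every part with $W=0$ is now empty, a singleton, $Z_f$ or $Z_g$.

Guess these parts. Let $P_1,\dots,P_r$ be the remaining parts and $S$ their union. Guess the dominating value of each $P_k$, if there is one. For all $k\ne l$, guess the set $\{i:\theta_{P_k}(i)<\theta_{P_l}(i)\}\in\mathcal F$. There are $N^{O(m^2)}$ guesses in total. The correct guess determines the disjoint sets

$$\hat P_k=\{i\in S:\ \theta_{P_k}(i)<\theta_{P_l}(i)\text{ for all }l\ne k\}.$$

Call $i\in P_k$ *misplaced* if $i\notin\hat P_k$. By Theorem 3.1, such a value either dominates $P_k$ or is heavy in some $P_k\cup P_l$, and hence in $P_k$. So at most $m(h+1)$ values are misplaced. They include all values of $S$ that lie in no $\hat P_l$.

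Now let $i\in P_k\cap\hat P_l$ with $l\ne k$, and suppose that $i$ does not dominate $P_k$. Then $i$ is heavy in $P_k\cup P_l$, so at most $h$ values of $P_l$ have weight at least $u_i$. Every value in $\hat P_l\setminus P_l$ is misplaced. Therefore $i$ is among the $h+m(h+1)$ values of largest weight in $\hat P_l$, however ties are broken.

Form a list consisting of the dominating values, the values of $S$ in no $\hat P_l$, and these top values of each $\hat P_l$. For the correct guess, the list has length $O(m^2h)$ and contains every misplaced value. Discard guesses that are inconsistent or give a longer list. For each remaining guess, place the unlisted values according to the sets $\hat P_l$, and try all $m^{O(m^2h)}=N^{O(\log N)}$ placements of the listed ones. Return the cheapest partitioning found. ∎

**COROLLARY 3.1.** *For fixed $m$, the problem is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

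## 4. A MATCHING LOWER BOUND

ETH states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$.

**THEOREM 4.1.** *Assume ETH and fix $m\ge2$. Neither the $m$-ary sketch-partitioning problem nor its decision version can be solved in time $N^{o(\log N)}\,\mathrm{poly}(b)$. This holds even for positive frequencies with $b=O(\log^2N)$.*

We reduce from the following problem. Given nonnegative integers $a_1,\dots,a_n$ with sum $\Lambda\ge1$, decide whether there is a *balanced* sign vector $\varepsilon\in\{\pm1\}^n$, meaning one with

$$\sum_j\varepsilon_j=0\quad\text{and}\quad\sum_j\varepsilon_ja_j=0 .$$

Under ETH, 3-SAT with $k$ clauses has no $2^{o(k)}$-time algorithm [8]. The textbook reductions through SUBSET SUM to PARTITION produce $O(k)$ numbers of $O(k)$ bits. Appending equally many zeros turns PARTITION into the problem above. So under ETH that problem has no $2^{o(n)}$-time algorithm, even when $\log\Lambda=O(n)$.

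### 4.1 The Construction

The proof of Theorem 3.1 shows what a hard instance must look like. We want $n$ values of weight about $1$ that can go to either side. Each part must then save just under $1/2$. Isolating one such value saves about $1$, and for this to be worse the remainder must have negative saving. By (1), this requires $E$ to be of order at least $\sqrt n$. We spread that amount over $\Theta(\sqrt n)$ geometric scales, so that no collection of scales is worth a part of its own.

All asymptotics are for $n\to\infty$, uniformly in the $a_j$. Set

$$\nu=\lceil\sqrt n\rceil,\qquad K=64\nu,\qquad M=2^{8K},\qquad \eta=(M\Lambda)^{-2}.$$

A *block* of integer mass $\ell$ and slope $\tau$ consists of $\ell M^2$ values, each with $x=1/M$ and $y=\tau/M$. It has $L=\ell$, $H=\tau\ell$, $E=\tau^2\ell$ and $U\le\ell/M^2$. The instance has three kinds of values.

- **Tails.** For $k=1,\dots,K$, there are two blocks of mass $4^k$ and slopes $\pm2^{-k}/8$. Each has $|H|=2^k/8$ and $E=1/64$.
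- **Cores.** There are two blocks of mass $M$ and slopes $\pm\mu$, with $\mu$ defined below.
- **Number values.** For $j=1,\dots,n$, there is one value with $x_j=1+\eta a_j$ and $y_j=0$.

Let $L_0=M+\sum_{k=1}^K4^k=M+O(M^{1/4})$. Let $H_0$ be the largest multiple of $1/M$ with $2H_0^2\le L_0+\nu^2-2$. Define $\mu$ by

$$\mu M+\sum_{k=1}^K2^k/8=H_0 .$$

Then $H_0=(1+o(1))\sqrt{M/2}$. The sum above is $O(M^{1/8})$, so $\mu>0$ and $\mu^2M=\frac12+O(M^{-3/8})$.

Together, the blocks of positive slope have $L=L_0$, $H=H_0$, $U=o(1)$ and $E=E_0$, where $E_0=\nu+\mu^2M$. Moreover,

$$2H_0^2=L_0+\nu^2-2-o(1),\qquad E_0^2=\nu^2+\nu+\tfrac14+o(1). \tag{6}$$

The whole instance has $H=0$ and $U=n+o(1)$.

The frequencies $(x\pm y)/2$ are positive. They become integers after multiplication by $2M^3\Lambda^2$, which scales all costs equally, so we analyze the unscaled instance. There are $N=\Theta(M^3)$ values. Hence $\log N=\Theta(\sqrt n)$ and $b=O(\sqrt n+\log\Lambda)$.

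### 4.2 Forcing the Blocks

A binary partitioning is *canonical* if one part contains all blocks of positive slope and the other contains all blocks of negative slope. Define the *excess* of a part by

$$\mathrm{ex}(P)=W-(L-\tfrac12)^2=L-\tfrac14+E^2-2H^2-U .$$

If $L=(1+o(1))M$ and $\mathrm{ex}(P)=O(M)$, then

$$\Delta(P)=\frac12-(1+o(1))\,\frac{\mathrm{ex}(P)}{2M}. \tag{7}$$

A number value contributes $u_j-u_j^2$ to the excess, and $\sum_j|u_j-u_j^2|=O(\eta\Lambda)=o(1)$. By (6), both parts of any canonical partitioning therefore satisfy

$$\mathrm{ex}(P)=\nu+2+o(1). \tag{8}$$

So every canonical partitioning has total saving

$$1-(1+o(1))\,\nu/M. \tag{9}$$

**LEMMA 4.1.** *For sufficiently large $n$, every optimal binary partitioning is canonical.*

*Proof.* Let $\{P_1,P_2\}$ be optimal.

*Step 1: each part has at least two values.* Suppose that $|P_1|\le1$. Then $\Delta(P_1)\le1+3M^{-2}$. The other part has

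$$L=(2+o(1))M,\qquad E\ge2\nu,\qquad H=o(1),\qquad U\le n+o(1).$$

By (1), $W(P_2)\ge L(P_2)^2+2n$. The total saving is thus at most $1-(1-o(1))\,n/(2M)$, which is less than (9).

*Step 2: no block is split.* All slopes are at most $1/16$ in absolute value, so all weights are at least $M^{-2}/2$. In particular, both parts have $W>0$. A block value $i$ has $u_i\le M^{-2}$. Its part contains another value $j$, and so has $W\ge2u_iu_j\ge u_i^2$. Hence $i$ does not dominate its part. Nor is $i$ heavy, because $U([N])\ge1$ and $h=O(\log^2M)$. Values in one block have identical prices, so Theorem 3.1 places them in the same part.

*Step 3: the cores are separated.* Suppose that both lie in $P_2$. Then $P_1$ contains a tail or at least two number values, so $L(P_1)\ge2$.

If $k$ is the largest index of a tail in $P_1$, then $|H(P_1)|\le2^k/4$ and $L(P_1)\ge4^k$. If there is no tail, then $H(P_1)=0$. In both cases $P_1$ has $H^2\le L/16$. It also has $U\le1.1L$. Since $L\ge2$,

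$$W(P_1)\ge L^2-1.28L\ge(L-0.8)^2 ,$$

and so $\Delta(P_1)\le0.8$.

The part $P_2$ has $H^2\le M^{1/4}$, $U\le n+1$ and $L\ge2M$. By (1), $\Delta(P_2)\le(2H^2+U)/L=o(1)$. The total saving is again less than (9).

*Step 4: each tail accompanies the core of its own sign.* Let $P_1$ contain the positive core. Each tail on the wrong side lowers $H(P_1)$ by at least $1/4$, and all tails together can lower it by only $O(M^{1/8})$. So if any tail is on the wrong side,

$$0\le H(P_1)=-H(P_2)\le H_0-\tfrac14 .$$

Both parts have mass between $M$ and $(1+o(1))M$, and excess $O(M)$. By (6), each excess is at least

$$M-\tfrac14-2(H_0-\tfrac14)^2-(n+1)=H_0-O(M^{1/4})\ge\sqrt M/2 .$$

By (7), the total saving is at most $1-(1-o(1))/(2\sqrt M)$, which is less than (9). ∎

### 4.3 Placing the Number Values

A canonical partitioning is described by a sign vector $\varepsilon$. We set $\varepsilon_j=+1$ when the $j$th number value lies in the part $P_1$ containing the positive blocks. Put

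$$\bar L=\tfrac12L([N]),\qquad W_*=\bar L^2+E_0^2-2H_0^2-\tfrac12U([N]),$$

$$z=\tfrac12\Bigl(\sqrt{W(P_1)}+\sqrt{W(P_2)}\Bigr).$$

The cost is $z/\sqrt2$, and $W_*$ does not depend on $\varepsilon$.

**LEMMA 4.2.** *Let $n$ be sufficiently large. If $\varepsilon$ is balanced, then $z^2\le W_*+O(\eta^2/M^4)$. Otherwise $z^2\ge W_*+\eta^2/(5M^2)$.*

*Proof.* Let $p=\frac12\sum_j\varepsilon_ju_j$ and $q=\frac12\sum_j\varepsilon_ju_j^2$, with both sums over the number values. By (1), the two parts have

$$W=W_*+p^2\pm(2\bar Lp-q).$$

With $d=\frac12\bigl(\sqrt{W(P_1)}-\sqrt{W(P_2)}\bigr)$, this gives

$$z^2+d^2=W_*+p^2,\qquad zd=\bar Lp-q/2. \tag{10}$$

Let $\sigma_0=\sum_j\varepsilon_j$ and $\sigma_1=\sum_j\varepsilon_ja_j$, both integers. Since $u_j=(1+\eta a_j)^2$ and $\eta^2\Lambda^2=\eta/M^2$,

$$2p=\sigma_0+2\eta\sigma_1+O(\eta/M^2),\qquad 2q=\sigma_0+4\eta\sigma_1+O(\eta/M^2).$$

If $\varepsilon$ is balanced, then $p=O(\eta/M^2)$, and the first claim follows from (10).

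Otherwise $|p|\ge\eta/2$. If $\sigma_0\ne0$, then $q/p=1+O(M^{-2})$, because $\eta|\sigma_1|\le M^{-2}$. If $\sigma_0=0\ne\sigma_1$, then $q/p=2+O(M^{-2})$. Averaging (8) over the two parts gives $W_*=(\bar L-\frac12)^2+\nu+2+o(1)$. In either case, therefore,

$$\Bigl(\bar L-\frac q{2p}\Bigr)^2\le(\bar L-\tfrac12)^2+o(1)\le W_*-1 .$$

By (10), $z^2d^2\le p^2(W_*-1)$, and hence

$$(z^2-W_*)(W_*-d^2)=p^2W_*-z^2d^2\ge p^2 .$$

Since $z^2\ge d^2$, both factors on the left are positive. Thus $z^2-W_*\ge p^2/W_*$. The second claim follows because $W_*=(1+o(1))M^2$. ∎

*Proof of Theorem 4.1.* First let $m=2$. By Lemmas 4.1 and 4.2, the optimal cost reveals whether a balanced vector exists. When $\log\Lambda=O(n)$, a rational threshold of $O(n)$ bits separating the two cases can be computed in polynomial time. The instance is built in time $2^{O(\sqrt n)}$ and has $b=O(n)=O(\log^2N)$. An algorithm running in time $N^{o(\log N)}\,\mathrm{poly}(b)$ would therefore decide the source problem in time $2^{o(n)}$, contradicting ETH.

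For $m>2$, take the integer instance and add $m-2$ values with $f=g=Z$, where $Z=1+\mathrm{Var}(X_{[N]})$. A part containing a new value and any other value costs at least $Z$. This exceeds the cost of isolating the new values and keeping the old ones together. So every optimal partitioning isolates the new values and solves the binary instance with its remaining two parts. ∎

ETH implies that NP does not have quasi-polynomial algorithms, so Corollary 3.1 and Theorem 4.1 combine as follows.

**COROLLARY 4.1.** *Under ETH, for every fixed $m\ge2$, the decision version lies in NP but is neither in P nor NP-hard.*

**Example 2:** Take $n$ large and even, with $a_1=\dots=a_n=1$. The instance has $n=\Theta(\log^2N)$ values with identical frequency pairs, and every optimal binary partitioning divides them equally. Any rule that places a value according to $(f_i,g_i)$ is wrong on half of them. Thus the $O(\log^2N)$ bound on the exceptions in Theorem 3.1 is tight, with no complexity assumption.

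## 5. APPROXIMATING THE OPTIMUM IN POLYNOMIAL TIME

### 5.1 A Fixed Number of Parts

The lower bound concerns exact optimization. The standard method of trimming a dynamic program [7, 15] comes arbitrarily close to the optimum, with no spread condition.

**THEOREM 5.1.** *For fixed $m$ and $0<\epsilon\le1$, a partitioning of cost at most $1+\epsilon$ times the optimum can be found in time polynomial in $N$, $b$ and $1/\epsilon$.*

*Proof.* Assign the values one at a time. A state records $(A,B,C,\mathrm{Var})$ for each part. Adding $i$ to a part increases its variance by $g_i^2A+f_i^2B+2f_ig_iC$, so every update is affine with nonnegative coefficients.

Divide the range of each coordinate into $\{0\}$ and geometric intervals of ratio $1+\epsilon/N$. After each step, keep one state from each occupied box. There are $O(N(b+\log N)/\epsilon)^{4m}$ boxes.

By induction, after $i$ steps some retained state is coordinatewise at most $(1+\epsilon/N)^i$ times the corresponding state of a fixed optimal partitioning. The final cost is within a factor $\exp(\epsilon/2)\le1+\epsilon$ of the optimum. ∎

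Without trimming, this program is exact, and it runs in polynomial time when the frequencies are $N^{O(1)}$ (see also [10]). Superpolynomial frequencies are therefore necessary in Theorem 4.1.

### 5.2 Any Number of Parts

The algorithm of [4] minimizes the sum of $\sqrt{AB}$ over the parts. We show that intervals remain optimal when the term $C^2$ is restored. Let

$$\psi(P)=\sqrt{8(AB+C^2)}=\sqrt{W+U}=\Bigl(\sum_{i,j\in P}c_{ij}\Bigr)^{1/2}.$$

**LEMMA 5.1.** *For every $m$, some $m$-ary partitioning that minimizes $\sum_k\psi(P_k)$ consists of intervals in the order of $f_i/g_i\in[0,\infty]$, with equal ratios kept together.*

*Proof.* Take a minimizer with the fewest nonempty parts. As in the proof of Theorem 3.2, we may assume that a nonempty part with $\psi=0$ equals $Z_f$ or $Z_g$. These sets lie at the ends of the order.

Consider two parts with $s_k=\psi(P_k)>0$, $k=1,2$, and put $\theta_k(i)=\sum_{j\in P_k}c_{ij}/s_k$. For $i\in P_1$, the identities (4) hold with $\psi^2$ in place of $W$, and $u_i\le s_1$ holds automatically.

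Suppose that $\theta_2(i)\le\theta_1(i)$. Step 1 of the proof of Theorem 3.1 gives $\theta_2(i)\le\theta_1(i)\le u_i$ and $u_i>0$. Rescale so that $y_i=0$. The inequalities become $s_k\ge L(P_k)$ for $k=1,2$. But a one-sided set has $\psi^2\le L^2-E^2$. Splitting $P_1\cup P_2$ by the sign of the slope would therefore be strictly cheaper, unless all its slopes are zero. In that case $\psi=L$ on all its subsets, and the two parts can be merged at no cost. Both outcomes contradict our choice of minimizer.

So $F=\theta_1-\theta_2$ is negative on $P_1$ and, by symmetry, positive on $P_2$. Write

$$(\alpha,\beta,\kappa)=\frac{(A,B,C)(P_1)}{s_1}-\frac{(A,B,C)(P_2)}{s_2}.$$

Then $F(i)=4(\beta f_i^2+2\kappa f_ig_i+\alpha g_i^2)$, and

$$0>\frac1{s_1}\sum_{i\in P_1}F(i)-\frac1{s_2}\sum_{i\in P_2}F(i)=8(\alpha\beta+\kappa^2).$$

Hence $\alpha\beta<0$, and $\beta t^2+2\kappa t+\alpha$ has exactly one positive root. That root separates the ratios in $P_1$ from those in $P_2$. ∎

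**THEOREM 5.2.** *For a $\gamma$-spread join and $m<1+\gamma$, the cheapest partitioning into at most $m$ intervals of the ratio order is within a factor $1/(1-m/(1+\gamma))$ of the optimum. It can be found with $O(mN^2)$ arithmetic and square-root operations.*

*Proof.* Let $\Psi$ be the minimum of $\sum_k\psi(P_k)$. Since $c_{ij}\ge u_iu_j$, we have $\psi(P)\ge\sum_{i\in P}u_i$. The spread condition then gives $\max_iu_i\le\Psi/(1+\gamma)$. For a part with $\psi>0$,

$$\psi-\sqrt W=\frac{U}{\psi+\sqrt W}\le\max_iu_i\le\frac{\Psi}{1+\gamma}.$$

For a part with $\psi=0$, the difference is zero. So every partitioning has

$$\sum_k\sqrt{W(P_k)}\ge\Psi\Bigl(1-\frac m{1+\gamma}\Bigr).$$

By Lemma 5.1, some interval partitioning has $\sum_k\sqrt{W(P_k)}\le\Psi$. The cheapest one is found by the dynamic program of [4, Section 4.2.2], using exact interval variances computed from prefix sums. ∎

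## 6. CONCLUSIONS

For a single join and a fixed number $m\ge2$ of parts, the partitioning guarantee of Dobra et al. can be improved to $1+\epsilon$ in polynomial time, and to the exact optimum in time $N^{O(\log N)}\,\mathrm{poly}(b)$. Under ETH, this exponent is optimal up to a constant factor and their NP-hardness conjecture is false. Both bounds come from the same fact: an optimal partitioning can contain $\Theta(\log^2N)$ values that do not follow the prices, and no more.

The constants in our exact algorithm and in the hard instances are large, so these results classify the problem without giving a practical method. Theorem 5.2 is the one suited to implementation. The complexity of exact partitioning when $m$ is part of the input remains open.
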